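# ESTIMATION OF DISTRIBUTION FUNCTIONS OF NONSTANDARD MIXTURES WITH UNKNOWN MASS POINTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A nonstandard mixture has both a discrete and a continuous component. Polansky (2005) expanded the mean integrated square error of a smoothed estimator of its distribution function, assuming that the mass points are known. We determine when this assumption can be dropped. The mixture is assumed to have a finite mean, and its continuous component a density whose derivative lies in a fixed, sufficiently large ball of $L^2$. For bandwidths of order $n^{-1/3}$, the error given by the expansion can be attained uniformly over all such mixtures with at most $k$ unknown mass points if and only if $k=o(n^{2/3}\log n)$. For mixtures on $[0,1]$ whose continuous component has mass bounded away from zero, we also find, for every given $k$, the order of the largest guaranteed improvement over the empirical distribution function. It is $n^{-4/3}$ up to $k=n^{2/3}\log n$, and decreases to $n^{-2}(\log n)^3$ at $k=n\log n$.

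*Keywords:* Empirical distribution function; Kernel; Moment matching; Second-order minimax risk; Ties; Unknown atoms

## 1. INTRODUCTION

Measurements of exposure, expenditure or accounting error often take certain values with positive probability and vary continuously elsewhere. Some of these values, such as zero, can be named in advance. Others, such as list prices or rounded responses, may be numerous and unrecorded. A value that occurs once in the sample may then belong to either component, and it is not clear whether it should be smoothed.

Kernel estimation of a continuous distribution function goes back to Nadaraya (1964). Its second-order advantage over the empirical distribution function was calculated by Azzalini (1981), and Chacón, Monfort and Tenreiro (2014) give a general Fourier treatment. Second-order minimax theory for smooth distributions is due to Golubev and Levit (1996). Polansky (2005) showed that the advantage persists for mixtures with known mass points.

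Unknown mass points have been studied with other aims. Mynbaev, Martins-Filho and Henderson (2022) estimate an unrestricted distribution function and its jumps pointwise. Panov and Ryabchenko (2026) estimate both components when the mass points are separated. The closest work is that of Saha and Ramdas (2025), who estimate the continuous density and its functionals from the observations that occur exactly once. We know of no earlier result on the best second-order error for the distribution function when the mass points are unknown.

In this paper we find how many unknown mass points Polansky's expansion can tolerate, and what can be achieved when there are more. No separation of the points and no lower bound on their masses is assumed. Section 2 introduces two estimators and states the results. Section 3 gives examples, including one where the expansion is attained although smoothing the untied observations is worse than not smoothing at all. Section 4 discusses limitations, and the proofs are in the Appendix.

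## 2. ESTIMATORS

Let $X_1,\dots,X_n$ be independent with law $P$ and distribution function $F=\alpha F_1+(1-\alpha)F_2$, where $F_1$ is discrete, $F_2$ is continuous and $0\le\alpha<1$. Let $A$ be the set of mass points and put $p_a=P\{a\}$. Write $F\in\mathcal S(B)$ if $F$ has a finite mean, $F_2$ has a locally absolutely continuous density on $\mathbb R$, and $\int(F_2'')^2\le B$. Let $F_n$ be the empirical distribution function, and define
$$
\mathrm{MISE}(\hat F,F)=E\int(\hat F-F)^2dx,\qquad
\mathrm{Gain}(\hat F,F)=\mathrm{MISE}(F_n,F)-\mathrm{MISE}(\hat F,F).
$$

Let $K$ be the distribution function of a symmetric density with finite variance $\mu_2$, and put $D_h(x)=K(x/h)-1\{x\ge0\}$. The estimator of Polansky (2005) is $F_n+T$, where
$$
T(x)=n^{-1}\sum_{i:X_i\notin A}D_h(x-X_i).\tag{1}
$$
His Theorem 1 states that its MISE is $\mathrm{AMISE}(F,h)+o(h^4+n^{-1}h)$, where
$$
\mathrm{AMISE}(F,h)=n^{-1}\int F(1-F)-n^{-1}h(1-\alpha)C_1+h^4(1-\alpha)^2C_2/4,\tag{2}
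$$
$C_1=\int K(1-K)$ and $C_2=\mu_2^2\int(F_2'')^2$. The best bandwidth has order $n^{-1/3}$ and yields a gain of order $n^{-4/3}$.

To imitate $T$ without knowing $A$, we weight each observed value according to its multiplicity. Put $L=(\log n)/40$ and
$$
w(j)=\sum_{r=1}^j\binom jr\frac{(2r)!\,(-L)^{r-1}}{(r!)^2(r+1)!}.\tag{3}
$$
Thus $w(0)=0$, $w(1)=1$ and $w(2)=2-L$. The repeated values serve to cancel, on average, the mass points that occur only once. Alternating weights of this type come from the estimation of unseen species; see Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016). Let $N_v$ be the number of observations equal to $v$, and let $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$. Our first estimator is
$$
\tilde F(x)=F_n(x)+\Big[n^{-1}\sum_v w(N_v)D_h(x-v)\Big]_\tau,\tag{4}
$$
where the sum is over the distinct observed values. The truncation, which resembles the limited translation rule of Efron and Morris (1971), protects against clusters of mass points.

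The discrete component enters the results through
$$
m_n(F)=\sum_{a\in A}\min\{p_a,(n\log n)^{-1}\}.\tag{5}
$$
If there are at most $k$ mass points, then $m_n(F)\le\min\{1,k/(n\log n)\}$.

*Theorem 1.* Fix $B<\infty$. Let $h$, $\tau$ and $m$ be positive sequences such that
$$
h\to0,\quad n\tau\to\infty,\quad \frac{\tau^2}{h^4+n^{-1}h}\to\infty,\quad n\tau m\to0,\quad m=O(n^{-1/4}).\tag{6}
$$
Then, uniformly over $F\in\mathcal S(B)$ with $m_n(F)\le m$,
$$
\mathrm{MISE}(\tilde F,F)\le \mathrm{AMISE}(F,h)+o(h^4+n^{-1}h).\tag{7}
$$
If $F_2$ is held fixed, Equation (7) holds with equality, uniformly over such $\alpha$ and $F_1$.

Any mass points that are known can be left out of the sums in Equations (4) and (5), with no change in the proof. If all are known, the choice $\tau=1$ gives back Polansky's estimator and his expansion. The next result shows that the number of unknown points allowed by Theorem 1 cannot be increased.

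*Theorem 2.* Fix $B>12$ and a sequence $k_n\ge1$. The following statements are equivalent.

(i) $k_n=o(n^{2/3}\log n)$.

(ii) For every $\gamma>0$, some sequence of estimators based on the sample alone satisfies Equation (7) with $h=\gamma n^{-1/3}$, uniformly over all $F\in\mathcal S(B)$ with at most $k_n$ mass points.

The number 12 is the value of $\int(F_2'')^2$ for the density $6x(1-x)$ on $[0,1]$, around which our least favourable distributions are built.

A smaller gain remains possible beyond this threshold. Fix $0<b<1$ and $B>12$. Let $\mathcal F(k)$ consist of the $F\in\mathcal S(B)$ that are supported on $[0,1]$, satisfy $1-\alpha\ge b$, and have at most $k$ mass points. Define
$$
\Gamma_n(k)=\sup_{\hat F}\inf_{F\in\mathcal F(k)}\mathrm{Gain}(\hat F,F),\qquad
\kappa=\min\Big\{n^{1/3},\ \max\Big(1,\frac{k}{n^{2/3}\log n}\Big)\Big\},
$$
where the supremum is over all estimators.

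*Theorem 3.* There are positive constants $c$, $C$ and $n_0$, depending only on $b$ and $B$, such that for all $n\ge n_0$ and $1\le k\le\infty$,
$$
c\,\frac{(1+\log\kappa)^3}{\kappa^2n^{4/3}}\le\Gamma_n(k)\le C\,\frac{(1+\log\kappa)^3}{\kappa^2n^{4/3}}.\tag{8}
$$
The same holds if the bound on the number of mass points is replaced by $m_n(F)\le\kappa n^{-1/3}$.

The left side of Equation (8) is attained by the following algorithm. An interval of level $j$ means an interval $[l2^{-j},(l+1)2^{-j})\subset[0,1)$ with $l$ an integer.

Step 1. Put $m=\kappa n^{-1/3}$, $J=3+\lfloor(\log_2\kappa)/8\rfloor$ and $s=m/J$. Let $H=2^{-j_0}$ be the largest power of two not exceeding $n^{-1/3}\kappa^{-3/4}$, and put $\eta=2^{-J}H$. Call the intervals of level $j_0+J$ cells.

Step 2. Draw an independent Poisson variable $N$ with mean $\nu=n/2$. If $N>n$, return $F_n$. Otherwise compute the multiplicities $N_v$ from $X_1,\dots,X_N$. For each cell $Q$, and each interval $I$ of level $j_0,\dots,j_0+J$, put
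$$
Y_Q=\frac1{\nu\eta}\sum_{v\in Q}w(N_v),\qquad
S_I=-s\log\Big\{\frac{\eta}{|I|}\sum_{Q\subset I}e^{-Y_Q/s}\Big\}.
$$

Step 3. Let $\mathcal I$ be the set of intervals of levels $j_0,\dots,j_0+J-3$. For $I\in\mathcal I$, let $I'$ be its second eighth and $I''$ its right half. Let $\psi_I$ equal $-1$ on the first quarter of $I$, $1$ on the second quarter, and $0$ elsewhere. Return
$$
\check F=F_n-\frac{\gamma_0}{ns}\sum_{I\in\mathcal I}\arctan\Big(\frac{S_{I'}-S_{I''}}s\Big)\psi_I,
$$
where $\gamma_0>0$ is a small constant depending on $b$ and $B$.

The statistic $S_I$ is a smoothed minimum of the density estimates $Y_Q$ over $I$. Minima are useful here because the weights (3) let the mass points bias $Y_Q$ only upward. Differences of local minima also appear in the morphological Haar wavelet of Heijmans and Goutsias (2000).

Averaging $\check F$ over $N$ removes the randomization. Either estimator can also be projected onto the closed convex set of distribution functions in $F_n+L^2$. Neither operation increases the MISE.

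## 3. EXAMPLES

### 3.1 A Growing Number of Mass Points

Take $h=\gamma n^{-1/3}$ and $\tau=n^{-2/3}\log\log n$. Theorem 1 then covers every mixture in $\mathcal S(B)$ with at most $n^{2/3}$ mass points, whatever their locations and masses. If instead $k=n^r$ with $2/3<r\le1$ fixed, Theorem 3 shows that $\Gamma_n(k)$ has order $k^{-2}(\log n)^5$. For $k\ge n\log n$, including $k=\infty$, it has order $n^{-2}(\log n)^3$.

### 3.2 Masses That Follow a Power Law

Let $F_2$ be standard normal and $0<\alpha<1$. Let the point $2^{-j}$ have mass $p_j$ proportional to $j^{-q}$, for $j\ge1$, where $3/2\le q<2$. Then $m_n(F)=O\{(n\log n)^{-1/3}\}$. With $h$ and $\tau$ as in Section 3.1, $\tilde F$ therefore has the same expansion as Polansky's estimator.

Now consider the analogue for distribution functions of the rule of Saha and Ramdas (2025). This is $F_n+g$, with $g(x)=n^{-1}\sum_{v:N_v=1}D_h(x-v)$. Its bias is
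$$
Eg(x)=ET(x)+\sum_jp_j(1-p_j)^{n-1}D_h(x-2^{-j}).
$$
The coefficients in this series have a sum $u_n$ of order $n^{-(q-1)/q}$. Those with $2^{-j}>1/n$ contribute $o(n^{-2})$. For the others, $\|D_h(\cdot-2^{-j})-D_h\|_2=o(h^{1/2})$ uniformly. Since $\|ET\|_2=O(h^2)$, it follows that $\|Eg\|_2^2$ has order $hu_n^2$.

Deleting $X_1$ changes $g(x)$ by at most $|D_h(x-X_1)|/n$, so Equation (10) of the Appendix gives $\int|\mathrm{Cov}(F_n,g)|=O(h/n)$. By Equation (9), the MISE of $F_n+g$ eventually *exceeds* that of $F_n$ by at least a constant times $n^{-1/3-2(q-1)/q}$. At $q=3/2$ this is $n^{-1}$, a loss of first-order efficiency.

## 4. DISCUSSION

Polansky's second-order gain does not require a list of the mass points, provided that there are $o(n^{2/3}\log n)$ of them. The necessity of this condition in Theorem 2 uses uniformity over $\alpha$. When $1-\alpha$ is bounded below and the support is $[0,1]$, Theorem 3 shows that a gain of order $n^{-4/3}$ can be guaranteed exactly when $k=O(n^{2/3}\log n)$.

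The results are asymptotic, and the numerical constants were chosen to simplify the proofs. We make no claim about moderate samples. The constants in Equation (8) are not sharp, and $\check F$ uses $k$, $b$ and $B$. Adaptation to these quantities, and data-based choices of $h$ and $\tau$, are not treated here.

## APPENDIX

We write $f=(1-\alpha)F_2'$, $\omega=n^{1/10}$ and $\Delta(j)=w(j+1)-w(j)$. The empirical measure is $P_n$, and $P\phi=\int\phi\,dP$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $K$, $b$ and $B$, and $n$ is large. On $\mathcal S(B)$ we have $\|f\|_\infty\le C$, because $(F_2')^{3/2}\le\frac32\int(F_2')^{1/2}|F_2''|\le\frac32B^{1/2}$.

### A.1 The Weights

*Lemma 1.* Let $Z$ be Poisson with mean $\lambda$, and put $W(\lambda)=Ew(Z)$. Then
$$
|w(j)|\le C\omega,\qquad |\Delta(j)|\le C\omega(j+1)^{-1/2},\qquad E\Delta(Z)\ge0,\qquad 0\le W(\lambda)\le\min(\lambda,2/L).
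$$

*Proof.* The Catalan numbers $c_r=(2r)!/\{r!(r+1)!\}$ are the moments of a variable $\xi\in(0,4]$, the square of a semicircular variable. In terms of the Laguerre polynomials $\mathcal L_j^{(l)}$, Equation (3) therefore gives
$$
w(j)=L^{-1}E\{1-\mathcal L_j^{(0)}(L\xi)\},\qquad
\Delta(j)=(j+1)^{-1}E\{\xi\mathcal L_j^{(1)}(L\xi)\}.
$$
Theorem 5.4 of Szegő (1975) states that
$$
e^{-x}x^{l/2}\mathcal L_j^{(l)}(x)=\frac1{j!}\int_0^\infty e^{-t}t^{j+l/2}\mathcal J_l(2\sqrt{tx})\,dt,
$$
where $\mathcal J_l$ is the Bessel function. Since $|\mathcal J_l|\le1$, we obtain $|\mathcal L_j^{(0)}(x)|\le e^x$ and $|\mathcal L_j^{(1)}(x)|\le e^x\{(j+1)/x\}^{1/2}$. The first two claims follow, as $e^{4L}=\omega$.

Next, $E\binom Zr=\lambda^r/r!$ gives
$$
W(\lambda)=\sum_{r\ge1}\frac{c_r(-L)^{r-1}\lambda^r}{(r!)^2}=L^{-1}E\{1-\mathcal J_0(2\sqrt{\lambda L\xi})\}\in[0,2/L].
$$
Differentiation and Vandermonde's identity yield
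$$
E\Delta(Z)=W'(\lambda)=\sum_{r\ge0}\frac{c_{r+1}(-L\lambda)^r}{r!(r+1)!}
=\Big\{\sum_{r\ge0}\frac{(-L\lambda)^r}{r!(r+1)!}\Big\}^2=\frac{\mathcal J_1^2(2\sqrt{L\lambda})}{L\lambda}.
$$
This lies in $[0,1]$ because $|\mathcal J_1(z)|\le z/2$. Hence also $W(\lambda)\le\lambda$. $\square$

### A.2 Proof of Theorem 1

Put $r_n=h^4+h/n$. For a random function $g$ with $E\|g\|_2^2<\infty$,
$$
\mathrm{MISE}(F_n+g,F)=n^{-1}\int F(1-F)+2\int\mathrm{Cov}(F_n,g)+E\|g\|_2^2.\tag{9}
$$
Suppose that $g$ is symmetric in the observations. Let $g^-$ be the same statistic computed without $X_1$, keeping the divisor $n$ and all tuning constants. As $g^-$ is independent of $X_1$,
$$
|\mathrm{Cov}\{F_n(x),g(x)\}|=\big|E[\{1(X_1\le x)-F(x)\}\{g(x)-g^-(x)\}]\big|\le E|g(x)-g^-(x)|.\tag{10}
$$

*The estimator with known mass points.* Taylor's formula gives $ET=h^2q'$, where
$$
q(x)=\int\!\!\int_0^1t^2(1-y)f(x-yht)\,dy\,dK(t).
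$$
By Minkowski's inequality, $\|ET\|_2^2\le h^4(1-\alpha)^2C_2/4$. For fixed $F_2$, continuity of translation shows that $ET/\{(1-\alpha)h^2\}\to\mu_2F_2''/2$ in $L^2$.

Also $\int F\,ET\,dx=-h^2\int q\,dF=O(h^2)$, and $\int\{D_h^2+2D_h1_{[0,\infty)}\}=-hC_1$. Consequently
$$
\int\{\mathrm{Var}\,T+2\mathrm{Cov}(F_n,T)\}=-n^{-1}\Big\{h(1-\alpha)C_1+\|ET\|_2^2+2\int F\,ET\Big\},
$$
and so
$$
\mathrm{MISE}(F_n+T,F)=n^{-1}\int F(1-F)-n^{-1}h(1-\alpha)C_1+\|ET\|_2^2+O(h^2/n).\tag{11}
$$
Since $\int\mathrm{Var}\,T\le Ch/n$, we also have $E\|T\|_2^2\le Cr_n$.

*The contribution of the mass points.* Almost surely $\tilde F=F_n+[T+U]_\tau$, where $U(x)=n^{-1}\sum_{a\in A}w(N_a)D_h(x-a)$. Write $U=U_1+U_2$, with
$$
U_1(x)=n^{-1}\sum_{a\in A}W(np_a)D_h(x-a).
$$
The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall, 1984). Hence $|Ew(N_a)-W(np_a)|\le C\omega p_a$, and $\|EU_2\|_2^2\le Ch\omega^2/n^2$.

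Let $N_a^-$ count the occurrences of $a$ among $X_2,\dots,X_n$. Since $E(N_a^-+1)^{-1}\le\min\{1,(np_a)^{-1}\}$, Lemma 1 gives
$$
V:=\sum_ap_aE\Delta^2(N_a^-)\le C\omega^2m\log n\to0.
$$
The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\mathrm{Var}\,U(x)\le nE\{U(x)-U^-(x)\}^2$. The integral of the right side is at most $ChV/n$. Together with Lemma 1, these bounds show that
$$
\|U_1\|_1\le Chm,\qquad E\|U_2\|_2^2=o(h/n).\tag{12}
$$

*The quadratic term.* We have $|[T+U]_\tau-[T]_\tau|\le\min(|U_1|,2\tau)+|U_2|$. Therefore
$$
E\|[T+U]_\tau-[T]_\tau\|_2^2\le C\tau hm+o(h/n)=o(h/n),
$$
and it follows that
$$
E\|[T+U]_\tau\|_2^2=E\|[T]_\tau\|_2^2+o(r_n)\le E\|T\|_2^2+o(r_n).\tag{13}
$$

*The covariance term.* Apply Equation (10) to $g=[T+U]_\tau-T$. If $X_1=a\in A$, then $|g-g^-|\le n^{-1}|\Delta(N_a^-)D_h(x-a)|$. After integration, this case contributes at most $ChV^{1/2}/n$.

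If $X_1\notin A$, put $y=T^-+U^-$ and $z=D_h(x-X_1)/n$. Then $g-g^-=[y+z]_\tau-[y]_\tau-z$ almost surely. Once $\tau\ge2/n$, the absolute value of this is at most $|z|1\{|y|>\tau/2\}$. As $y$ is independent of $X_1$ and $f$ is bounded, this case contributes at most
$$
\frac{Ch}n\int\Pr\{|y(x)|>\tau/2\}dx\le\frac{Ch}n\Big(\frac{\|U_1\|_1}\tau+\frac{E\|y-U_1\|_2^2}{\tau^2}\Big)\le\frac{Ch}n\cdot\frac{\tau hm+r_n}{\tau^2}.
$$
Here we used Equation (12) and $E\|T+U-y\|_2^2\le Ch(1+V)/n^2$. By Equation (6), we conclude that $\int|\mathrm{Cov}(F_n,g)|=o(h/n)$. Equations (9), (11) and (13) now prove Equation (7).

*Equality.* For fixed $F_2$ it remains to show that $E\|T-[T]_\tau\|_2^2=o(r_n)$. We have
$$
|T-[T]_\tau|\le(|ET|-\tau/2)_++(T-ET)^2/(2\tau).
$$
The first term has squared norm $o(h^4)$, because $ET/\{(1-\alpha)h^2\}$ converges in $L^2$ and $\tau/h^2\to\infty$. For the second, $v=D_h^2*f$ satisfies $\|v\|_\infty+\|v\|_1\le Ch$, and $E(T-ET)^4\le C(v^2/n^2+v/n^3)$. Its expected squared norm is thus at most $C(h/n)(h/n+n^{-2})/\tau^2=o(h/n)$. $\square$

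### A.3 The Gain of the Second Estimator

Let $F\in\mathcal S(B)$ be supported on $[0,1]$, with $1-\alpha\ge b$ and $m_n(F)\le m=\kappa n^{-1/3}$. Since $4^J\le64\kappa^{1/4}$ and $1\le\kappa\le n^{1/3}$, the choices in Step 1 give
$$
H\le n^{-1/3}\le m,\qquad \frac{\kappa H}{n\eta^2}\le Cm^2,\qquad sHn^{1/2}\le n^{-1/12},\qquad \frac{\omega^2H}{ns\eta^2}\le CJn^{-2/15}.\tag{14}
$$
Extend the sample to an infinite sequence. Then $\Pi=\sum_{i\le N}\delta_{X_i}$ is a Poisson process with intensity $\nu P$. Define $Y_Q$ and $S_I$ from $\Pi$ even when $N>n$. Put
$$
Z_I=(S_{I'}-S_{I''})/s,\qquad G_I=\arctan Z_I,\qquad f_I=\inf_If.
$$
Since $\int|f'|\le B^{1/2}$, summation over any one level $j\ge j_0$ gives
$$
\sum_I|I|f_I\ge1-\alpha-HB^{1/2}\ge b/2.\tag{15}
$$

*The variables $Z_I$ are bounded on average.* Lemma 1 gives $EY_Q\ge f_Q$ and $\sum_Q\eta EY_Q\le1-\alpha+Cm$. The counts at different mass points are independent, and $\mathrm{Var}\,w(N_a)\le C\omega^2\min(1,np_a)$. Hence
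$$
\sum_Q\mathrm{Var}\,Y_Q\le\frac{C(1+\omega^2m\log n)}{n\eta^2}\le\frac{C\kappa}{n\eta^2}.
$$
Let $S_j$ be the function equal to $S_I$ on each interval $I$ of level $j$. We have $S_Q=Y_Q$ on cells, and $S_I\ge\min_{Q\subset I}Y_Q\ge f_I-\max_{Q\subset I}|Y_Q-EY_Q|$. The Cauchy–Schwarz inequality and Equations (14) and (15) give
$$
E\int_0^1(S_{j_0+J}-S_{j_0})\le Cm+HB^{1/2}+\Big(H\sum_Q\mathrm{Var}\,Y_Q\Big)^{1/2}\le Cm.
$$
The quantity $e^{-S_I/s}$ is the average of the corresponding quantities for the two halves of $I$. Thus $S_{j+1}-S_j\ge-s\log2$, and $|S_{j+1}-S_j|\le S_{j+1}-S_j+2s\log2$. The resulting sum telescopes:
$$
\sum_{j=j_0}^{j_0+J-1}E\int_0^1|S_{j+1}-S_j|\le Cm+2Js\log2\le CJs.
$$
For $I\in\mathcal I$ of level $j$, we have $s|I||Z_I|\le8\int_{I'}|S_{j+3}-S_j|+2\int_{I''}|S_{j+1}-S_j|$. Therefore $\sum_{\mathcal I}|I|E|Z_I|\le CJ$.

By Equation (15), the weights $|I|f_I$ have sum at least $(J-2)b/2\ge Jb/6$, and $f_I\le C$. Jensen's inequality for the function $(1+z)^{-2}$ now gives
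$$
\sum_{I\in\mathcal I}|I|f_IE(1+Z_I^2)^{-1}\ge\sum_{I\in\mathcal I}|I|f_IE(1+|Z_I|)^{-2}\ge cJ.\tag{16}
$$

*The correction is correlated with the error of $F_n$.* Define $\phi_I$ by $\int_y^\infty\psi_I=|I|\phi_I(y)/4$. It is a tent of height one on the left half of $I$, so it vanishes on $I''$ and is at least $1/2$ on $I'$. Moreover,
$$
\int(F_n-F)\psi_I=|I|(P_n-P)\phi_I/4.
$$
The Mecke equation (Last and Penrose, 2017, Theorem 4.1) gives
$$
\mathrm{Cov}(G_I,\Pi\phi_I)=\nu\int\phi_I(x)E\{G_I(\Pi+\delta_x)-G_I(\Pi)\}P(dx).
$$
Only $x\in I'$ contribute. For cells $Q\subset I'$, the derivatives $g_Q=\partial G_I/\partial Y_Q$ satisfy
$$
g_Q\ge0,\qquad\sum_{Q\subset I'}g_Q=\frac1{s(1+Z_I^2)},\qquad\Big|\frac{\partial g_Q}{\partial Y_Q}\Big|\le\frac2{s^2}.
$$
For $x\in Q$, let $g_Q^x$ be $g_Q$ evaluated after all points of $\Pi$ at $x$ have been deleted. Taylor's formula gives
$$
G_I(\Pi+\delta_x)-G_I(\Pi)=\frac{g_Q^x\Delta(N_x)}{\nu\eta}+O\Big(\frac{\omega^2}{n^2s^2\eta^2}\Big).
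$$
If $x\notin A$, then almost surely $g_Q^x=g_Q$ and $\Delta(N_x)=1$. If $x\in A$, then $g_Q^x$ is independent of $N_x$, so the leading term has nonnegative mean by Lemma 1. Hence
$$
\mathrm{Cov}(G_I,\Pi\phi_I)\ge\frac{f_I}{2s}E(1+Z_I^2)^{-1}-\frac{C\omega^2P(I)}{ns^2\eta^2}.\tag{17}
$$

Given $N$, the observations after $X_N$ are independent of $G_I$. Also $E(N;N>n)=O(e^{-cn})$. It follows that
$$
nE\{G_I(P_n-P)\phi_I;N\le n\}=\mathrm{Cov}(G_I,\Pi\phi_I)-(P\phi_I)\mathrm{Cov}(G_I,N)+O(e^{-cn}).
$$
The second term is at most $CP(I)n^{1/2}$ in absolute value. Multiply by $|I|$ and sum, using $\sum_{\mathcal I}|I|P(I)\le JH$. By Equation (14), all error terms total $o(J/s)$, uniformly in $\kappa$ and $F$. Equations (16) and (17) therefore give
$$
\sum_{I\in\mathcal I}|I|E\{G_I(P_n-P)\phi_I;N\le n\}\ge\frac{cJ}{ns}.
$$
The $\psi_I$ are distinct Haar functions and hence orthogonal, so $\|\sum G_I\psi_I\|_2^2\le CJ$. We conclude that
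$$
\mathrm{Gain}(\check F,F)\ge(c\gamma_0-C\gamma_0^2)\frac J{(ns)^2}=(c\gamma_0-C\gamma_0^2)\frac{J^3}{\kappa^2n^{4/3}}.
$$
Taking $\gamma_0=c/(2C)$ proves the left inequality of Equation (8) for both classes in Theorem 3. $\square$

### A.4 A Bound for All Estimators

The next lemma lets small mass points imitate a continuous density. It is a version of the Chebyshev moment matching used by Wu and Yang (2019).

*Lemma 2.* For each integer $d\ge2$ there are $\lambda_0,\dots,\lambda_d\in[1/(30d),d/30]$ and real $z_0,\dots,z_d$, with $\sum|z_i|\le5$, such that for $0<\sigma\le2$,
$$
\sum_{j\ge0}\Big|\sum_iz_ie^{-\sigma\lambda_i}\frac{(\sigma\lambda_i)^j}{j!}-1\{j=0\}\Big|\le5e^{-d}.
$$

*Proof.* Take the $\lambda_i$ to be the extremal points of the Chebyshev polynomial of degree $d$ for this interval. Let $z_i$ be the values at zero of the Lagrange basis polynomials. Then $\sum z_iq(\lambda_i)=q(0)$ for all polynomials $q$ of degree at most $d$. The signs of the $z_i$ alternate, so taking $q$ to be the Chebyshev polynomial gives
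$$
\sum|z_i|=\cosh\Big(d\log\frac{d+1}{d-1}\Big)\le\cosh(2\log3)<5.
$$
Expand the exponentials in the statement. Terms of degree at most $d$ cancel. The others total at most $5\sum_{t>d}(4d/30)^t/t!\le5\sum_{t>d}(4e/30)^t\le5e^{-d}$. $\square$

*Lemma 3.* Let $0<b<1$, $B>12$ and $n\ge n_0(b,B)$. Let $n^{-1/2}\le\rho\le1$, and let $J\ge0$ be an integer. For every estimator $\hat F$ there is an $F\in\mathcal S(B)$ on $[0,1]$, with $b\le1-\alpha\le2b$ and at most $bn\rho\log n$ mass points, such that
$$
\mathrm{Gain}(\hat F,F)\le C\Big\{\frac{(1+J)^3}{(n\rho)^2}+\frac{b\rho2^{-J}}n\Big\}.\tag{18}
$$
If $J=0$, one mass point suffices. For $b\le1/2$, the constant $C$ depends only on $B$.

*Proof.* We construct two priors with nearly the same average gain. The first is concentrated on the stated class, up to a negligible probability. Under the second, the gain can be bounded by integration by parts.

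After rounding $\rho$ down, we may assume that $\rho=2^{-j_0}$. Put $\eta=2^{-J}\rho$, $\beta=\min\{3b/2,(1+b)/2\}$ and $f_0(x)=6x(1-x)$ on $[0,1]$. Choose $0<\varepsilon\le1/27000$ so that
$$
\frac{\beta e^{-7\varepsilon}}{1+\varepsilon}\ge b,\qquad
\frac{\beta e^{7\varepsilon}(1+90\varepsilon)}{1-\varepsilon}<\min(2b,1),\qquad
e^{12\varepsilon}(\sqrt{12}+4\varepsilon)\le\sqrt B.\tag{19}
$$
For $b\le1/2$, this choice depends only on $B$.

*The priors.* On $[0,1)$ let $e_0=1$ and $e_1(x)=x$. For each interval $I$ of level $0\le j<j_0+J$, let $e_I$ be the symmetric tent of height one on $I$. Set all these functions equal to zero at $x=1$.

Let $u=\sum\theta_ie_i$, where the $\theta_i$ are independent with densities $t_i^{-1}\cos^2\{\pi\theta/(2t_i)\}$ on $[-t_i,t_i]$. Their Fisher informations are $\pi^2/t_i^2$. Take $t_0=t_1=\varepsilon$ and, for $I$ of level $j$,
$$
t_I=\varepsilon2^{-(j_0+j)/2}\quad(j<j_0),\qquad t_I=\varepsilon\rho/J\quad(j\ge j_0).
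$$
Write $u=u_1+u_2$, where $u_2$ contains the tents of levels $j\ge j_0$. The derivatives of the tents are orthogonal and have integral zero, so
$$
|u_1|\le6\varepsilon,\qquad\int_0^1(u_1')^2\le5\varepsilon^2,\qquad|u_2|\le\varepsilon\rho.
$$
Put $R=3\beta\varepsilon\rho$ and $r=\beta f_0(1-e^{-u_2-\varepsilon\rho})$. Then $0\le r\le R$.

Apply Lemma 2 with $d=\lceil4\log n\rceil$. Given $\theta$, form a random measure $M$ on $[0,1)$ as follows. Independently for $i=0,\dots,d$, place mass $\lambda_i/n$ at each point of a Poisson process with intensity
$$
n\{|z_i|R+z_ir(x)\}\lambda_i^{-1}dx.
$$
Form $M^*$ in the same way with $r$ replaced by zero, so that $M^*$ is independent of $\theta$. Define
$$
\Lambda=\beta f_0e^{u_1-\varepsilon\rho}dx+e^uM,\qquad \Lambda^*=e^u(\beta f_0dx+M^*).
$$
The continuous part of $\Lambda^*$ exceeds that of $\Lambda$ by $e^ur\,dx$. If $J=0$, take instead $M=M^*=0$ and $\Lambda=\Lambda^*=\beta f_0e^udx$.

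Let $n\zeta$ be an independent gamma variable with shape $n+2$ and scale one. Write $|\Lambda|$ for total mass. The first prior is the law of
$$
P=\Lambda/\zeta+(1-|\Lambda|/\zeta)\delta_1,
$$
with $P=\delta_1$ if $\zeta\le|\Lambda|$. The second prior is defined in the same way from $\Lambda^*$.

Given $\theta$, the measures $M$ and $M^*$ have expected mass at most $30\beta\varepsilon$, and expected number of points at most $300ndR$. Each point has mass at most $d/(30n)$. Chernoff's bound shows that, with probability $1-o(n^{-2})$,
$$
|\zeta-1|\le\varepsilon,\qquad |M|,|M^*|\le90\beta\varepsilon,\qquad M\text{ has at most }600ndR\text{ points}.\tag{20}
$$
On this event the first prior gives a distribution in the stated class. Indeed, $1+600ndR\le bn\rho\log n$, and $F_2'$ is proportional to $f_0e^{u_1}$. Equation (19) then gives $b\le1-\alpha\le2b$ and $\int(F_2'')^2\le B$.

*The two average gains differ by $o(n^{-2})$.* We may assume that $\hat F$ is nonrandomized, takes values in $[0,1]$, and equals $F_n$ outside $[0,1)$. If $X_{n+1}$ is a further observation, then
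$$
\mathrm{Gain}(\hat F,F)=E\int_0^1\big[\{F_n(x)-1(X_{n+1}\le x)\}^2-\{\hat F(x)-1(X_{n+1}\le x)\}^2\big]dx.
$$
The integral lies in $[-1,1]$. It therefore suffices to compare, in total variation, the laws of $n+1$ observations under the two priors. By exchangeability we need only compare the point processes that they form in $[0,1)$.

Represent $n\zeta$ as arrival number $n+2$ of a Poisson process of unit rate. Given $\zeta$, the earlier arrivals are an ordered uniform sample from $[0,n\zeta]$. Map $[0,n|\Lambda|)$ into $[0,1)$ so that Lebesgue measure is carried to $n\Lambda$, and map all larger values to 1. When $\zeta>|\Lambda|$, this produces a sample from $P$ whose part in $[0,1)$ coincides with a Poisson process of intensity $n\Lambda$. The same construction applies to $\Lambda^*$. By Equations (19) and (20), the exceptional events have probability $o(n^{-2})$.

Now condition on $\theta$ only, and record each distinct point $x$ with its multiplicity $j\ge1$. By the marking theorem, the pairs $(x,j)$ form a Poisson process under either prior. With $\sigma=e^{u(x)}\le2$, the two intensities differ by
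$$
\frac{n\sigma r(x)}j\Big\{\sum_iz_ie^{-\sigma\lambda_i}\frac{(\sigma\lambda_i)^{j-1}}{(j-1)!}-1\{j=1\}\Big\}.
$$
Coupling the common parts bounds the total variation distance by the $L^1$ distance between the intensities. By Lemma 2 this is at most $10nRe^{-d}=O(n^{-3})$.

*The average gain under the second prior.* Condition on values of $\zeta$ and $M^*$ satisfying their bounds in Equation (20). This leaves the density $\varpi$ of $\theta$ unchanged, and $P[0,1)<\min(2b,1)$ for every $\theta$. Write $X=(X_1,\dots,X_n)$. Completing the square bounds the average gain of any estimator by
$$
\int_0^1E\big[E\{F_n(x)-F(x)\mid X\}\big]^2dx.\tag{21}
$$

We use the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). For $\phi=\sum a_ie_i$, consider the operator $\sum a_i\partial_i-(P\phi)\partial_0$, where $\partial_i=\partial/\partial\theta_i$. Applied to the log likelihood of one observation $y$, it gives $\phi(y)-P\phi$. For $y<1$ this is immediate. For $y=1$ it follows from $\partial_iP\{1\}=-Pe_i$ and $\phi(1)=0$.

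The density $\varpi$ vanishes on the boundary of its support, and $\partial_0(P\phi)=P\phi$. With $\ell_i=\partial_i\log\varpi$, integration by parts gives
$$
nE\{(P_n-P)\phi\mid X\}=-E\Big\{\sum a_i\ell_i-(P\phi)(1+\ell_0)\,\Big|\,X\Big\}.
$$
The $\ell_i$ are independent and centred. If $|\phi|\le1$, it follows that
$$
E\big[E\{(P_n-P)\phi\mid X\}\big]^2\le Cn^{-2}\Big(\varepsilon^{-2}+\sum a_i^2t_i^{-2}\Big).\tag{22}
$$

For nondyadic $x\in(0,1)$, let $\phi_x$ interpolate $y\mapsto1(y\le x)$ linearly on the grid of mesh $\eta$. Then $\phi_x=e_0-e_1+\sum\pm e_I/2$, with one interval $I$ from each level $j<j_0+J$. For this function, the right side of Equation (22) is at most
$$
C(n\varepsilon)^{-2}\Big(1+\sum_{j<j_0}2^{j_0+j}+J^3\rho^{-2}\Big)\le C(1+J)^3(n\rho)^{-2}.
$$
The remainder $\chi_x=1(\cdot\le x)-\phi_x$ is bounded by one, and vanishes outside the grid interval containing $x$. Hence
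$$
\int_0^1E\{(P_n-P)\chi_x\}^2dx\le n^{-1}\eta\,EP[0,1)\le2b\eta/n.
$$
Thus the quantity (21) is bounded by the right side of Equation (18). Up to $o(n^{-2})$, the same bound holds for the average gain under the first prior conditioned on the event (20). Some member of the stated class therefore satisfies Equation (18). $\square$

### A.5 Completion of the Proofs of Theorems 2 and 3

*Theorem 2.* Suppose that (i) holds, and write $m=k_n/(n\log n)=\epsilon_nn^{-1/3}$, so that $\epsilon_n\to0$. With $h=\gamma n^{-1/3}$ and $\tau=n^{-2/3}\epsilon_n^{-1/2}$, Equation (6) holds. Theorem 1 gives (ii).

Conversely, suppose that (ii) holds and that $k_n\ge c_0n^{2/3}\log n$ along a subsequence, where $c_0>0$. Choose $a>0$ so that $g_0=aC_1-a^4\mu_2^2B$ is positive. For $b\le1/2$, apply (ii) with $h=a(nb)^{-1/3}$. The resulting estimators have gain at least
$$
\{g_0b^{2/3}+o(1)\}n^{-4/3},
$$
uniformly over the distributions in (ii) with $b\le1-\alpha\le2b$.

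For $t\ge2$, apply Lemma 3 with $\rho=t(nb)^{-1/3}$ and $J=\lceil3\log_2t\rceil$. It gives a distribution with at most $tb^{2/3}n^{2/3}\log n$ mass points at which the gain is at most
$$
C(1+\log t)^3t^{-2}b^{2/3}n^{-4/3},
$$
where $C$ depends only on $B$. First choose $t$ so that $C(1+\log t)^3t^{-2}<g_0$. Then choose $b$ so that $tb^{2/3}\le c_0$. The two bounds contradict each other along the subsequence. $\square$

*Theorem 3.* The left inequality was proved in Section A.3. For the right inequality it suffices to consider the smaller class $\mathcal F(k)$. Apply Lemma 3 with $\rho=\kappa n^{-1/3}$ and $J=\lceil3\log_2\kappa\rceil$. If $\kappa=1$, then $J=0$ and one mass point suffices. If $\kappa>1$, then $bn\rho\log n\le k$. In both cases the distribution belongs to $\mathcal F(k)$, and the right side of Equation (18) is at most $C(1+\log\kappa)^3\kappa^{-2}n^{-4/3}$. $\square$
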